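# A SHORT PROOF OF MEAN SQUARE CONVERGENCE RATES FOR MAXIMUM QUASI-LIKELIHOOD ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Den Boer and Zwart (2014) proved existence, strong consistency and a mean square error bound for maximum quasi-likelihood estimators with an adaptive design and a general link function. We give a short, self-contained proof of their results under the same assumptions. A single pathwise inequality bounds the estimation error by one self-normalized martingale. The argument also sharpens their bound: the term involving the second smallest eigenvalue of the design matrix is not needed, so the rate they obtained for canonical links holds for all links.

*AMS subject classifications:* 62F12, 62J12.

*Keywords and phrases:* quasi-likelihood, adaptive design, mean square error, self-normalized martingale.

## 1. Introduction

### 1.1. Motivation

Suppose that responses $y_1,y_2,\dots$ are observed at design points $x_1,x_2,\dots\in\mathbb R^d$, with

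$$y_i=h(x_i^T\beta^{(0)})+e_i. \tag{1}$$

The function $h$ is known, the errors $e_i$ are centered, and the variance of a response is modeled as a known function $v$ of its mean. Put $g=\dot h/(v\circ h)$. A maximum quasi-likelihood estimator (MQLE) of the unknown $\beta^{(0)}\in\mathbb R^d$ is a root $\hat\beta_n$ of

$$l_n(\beta)=\sum_{i=1}^n g(x_i^T\beta)\,x_i\,\big(y_i-h(x_i^T\beta)\big); \tag{2}$$

see Wedderburn (1974). The link $h^{-1}$ is called *canonical* if $g\equiv1$.

In dynamic pricing and related problems, $x_i$ is chosen in the light of earlier responses, and the expected cost of estimation errors is governed by $E\|\hat\beta_n-\beta^{(0)}\|^2$. Den Boer and Zwart (2014) bounded this error in terms of the two smallest eigenvalues of the design matrix $P_n=\sum_{i=1}^n x_ix_i^T$. The purpose of this note is to prove their theorem more simply.

### 1.2. Literature

Earlier work on adaptive designs can be grouped by the form of the model.

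1. *Linear models.* Lai and Wei (1982) obtained a.s. rates for least squares from a recursion that compares $\|P_n^{-1/2}\sum_i x_ie_i\|^2$ with $\log\det P_n$. Versions with a ridge term added to $P_n$ are standard in online regression and bandit theory (Azoury and Warmuth, 2001; Vovk, 2001; Abbasi-Yadkori et al., 2011). Chen et al. (2026) give a recent account of bounds in expectation.

2. *Canonical links.* Here the noise in (2) does not depend on $\beta$, and the same self-normalized sum controls the error. This is used by Chen et al. (1999), Filippi et al. (2010), and den Boer and Zwart (2014, Theorem 3).

3. *General links.* Now the noise depends on $\beta$. Chang (1999) expanded $g$ to second order and studied existence through a last time; Remark 1 of den Boer and Zwart (2014) discusses a gap in that argument. Yue and Chen (2004) and Yin et al. (2008) obtained a.s. rates. For the related question of consistency in nonlinear least squares, see Lai (1994) and Skouras (2000).

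The closest work is den Boer and Zwart (2014), and we know of no different proof of their mean square bound for general links. They derive existence from the Leray–Schauder theorem. Their last-time estimate combines a martingale maximal inequality with the Baum–Katz–Nagaev theorem of Stoica (2007). Their rate comes from an analysis of a quadratic inequality in eigenvector coordinates, followed by estimates of six terms. Canonical links need a second argument, based on a lemma about injective maps.

### 1.3. Assumptions and contributions

We use the assumptions of den Boer and Zwart. Let $(\mathcal F_i)_{i\ge0}$ be a filtration. All constants, and the function $L_1$, are non-random.

- **(A1)** The functions $h$ and $v$ are three times continuously differentiable, and $\dot h>0$, $v\circ h>0$ on $\mathbb R$.
- **(A2)** Each $x_i$ is $\mathcal F_{i-1}$-measurable and lies in a fixed bounded set $X$. The $e_i$ are martingale differences with $E[e_i^2\mid\mathcal F_{i-1}]\le\sigma^2$ a.s.
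- **(A3)** For all $n\ge n_0$, $\lambda_{\min}(P_n)\ge L_1(n)>0$ a.s.
- **(A4)** For some $c>0$, $\frac12<\alpha\le1$ and $r>2$, we have $L_1(n)\ge cn^\alpha$ for all $n\ge n_0$, and $\sup_iE|e_i|^r<\infty$.

Let $N_\rho$ be the last time at which $l_n$ has no root within distance $\rho$ of $\beta^{(0)}$. For small $\rho$, den Boer and Zwart show that $N_\rho$ has finite moments of all positive orders below $r\alpha-1$ (their Theorem 1). Their main result (their Theorem 2) is that there are strongly consistent roots with

$$E\Big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\Big]=O\left(\frac{\log n}{L_1(n)}+\frac{n(d-1)^2}{L_1(n)L_2(n)}\right), \tag{3}$$

where $L_2(n)>0$ is a non-random lower bound on the second smallest eigenvalue of $P_n$. For canonical links they remove the second term (their Theorem 3).

We prove all three results for the same range of $\rho$, and remove the second term for every link. The proof has three steps.

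1. The noise terms in Chang's expansion are collected into one matrix martingale $M_n$. The Cauchy–Schwarz inequality then confines every root near $\beta^{(0)}$ to a ball whose radius $R_n$ is a constant multiple of $\|P_n^{-1/2}M_n\|/\sqrt{L_1(n)}$. When $R_n$ is small, the quasi-likelihood has an interior maximum, so a root exists (Lemma 1).
2. Truncation bounds the last time at which $R_n\ge\rho$ (Proposition 1).
3. A telescoping sum bounds $E[R_n^2]$ (Proposition 2).

The contribution is the reduction in the first step, which lets general links be treated in the same way as canonical ones. The ingredients are not new. The expansion is that of Chang (1999) and den Boer and Zwart (2014). Existence through an interior maximum is a classical argument; see Fahrmeir and Kaufmann (1985). The two propositions are versions of known results, and we prove both in full.

### 1.4. Applications

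The improvement over (3) matters when the design is poorly dispersed in several directions, as can happen when several products are priced together (den Boer, 2014). If $d\ge3$ and both $L_1(n)$ and $L_2(n)$ are of order $n^\alpha$ with $\alpha<1$, then (3) gives $O(n^{1-2\alpha})$, whereas Theorem 2 below gives $O(n^{-\alpha}\log n)$. If $\alpha=1$, Theorem 2 gives $O(1/n)$, with no logarithmic factor.

### 1.5. Organization of the paper

Section 2 states the pathwise lemma and the two theorems, and Section 3 specializes them to canonical links. The proofs are in Section 4. The Appendix proves the two martingale estimates.

**Notation.** We write $B_\rho=\{\beta:\|\beta-\beta^{(0)}\|\le\rho\}$ and $D=\sup_{x\in X}\|x\|$. Vectors carry the Euclidean norm and matrices the *Frobenius* norm, $\|A\|^2=\operatorname{tr}(A^TA)$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The symbol $O(\cdot)$ refers to $n\to\infty$.

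## 2. Results for general link functions

Assume (A1)–(A3). As in equation (13) of den Boer and Zwart (2014), fix any $\rho_0>0$ such that $c_1c_3\rho_0\le c_2/2$ a.s., where

$$c_1=\sup_{x\in X,\ \beta\in B_{\rho_0}}\tfrac12|\ddot g(x^T\beta)|\,\|x\|,\qquad c_2=\inf_{x\in X,\ \beta,\tilde\beta\in B_{\rho_0}}g(x^T\beta)\,\dot h(x^T\tilde\beta),\qquad c_3=\sup_iE\big[|e_i|\mid\mathcal F_{i-1}\big].$$

By continuity and boundedness, $c_1<\infty$ and $c_2>0$. Since $c_3\le\sigma$ a.s., every sufficiently small $\rho_0$ qualifies.

Write $z_i=x_i^T\beta^{(0)}$, and define

$$\zeta_i=\dot g(z_i)e_i+c_1\rho_0\big(|e_i|-E[|e_i|\mid\mathcal F_{i-1}]\big),\qquad \xi_i=\begin{pmatrix}g(z_i)e_i\\ \zeta_ix_i\end{pmatrix},\qquad M_n=\sum_{i=1}^nx_i\xi_i^T.$$

The $\xi_i$ are martingale differences in $\mathbb R^{d+1}$, so $M_n$ is a martingale of $d\times(d+1)$ matrices. As $X$ is bounded, there is a constant $C$ such that, a.s.,

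$$\|\xi_i\|\le C(|e_i|+\sigma),\qquad\text{and hence}\qquad E\big[\|\xi_i\|^2\mid\mathcal F_{i-1}\big]\le4C^2\sigma^2. \tag{4}$$

For $n\ge n_0$, define the random radius

$$R_n=\frac{K\,\|P_n^{-1/2}M_n\|}{\sqrt{L_1(n)}},\qquad\text{where } K=\frac{2\sqrt{1+\rho_0^2}}{c_2}.$$

**Lemma 1.** *Almost surely, the following hold for all $n\ge n_0$.*

*(i) If $\beta\in B_{\rho_0}$ and $(\beta-\beta^{(0)})^Tl_n(\beta)\ge0$, then $\|\beta-\beta^{(0)}\|\le R_n$. In particular, this bound holds for every root of $l_n$ in $B_{\rho_0}$.*

*(ii) If $R_n<\rho_0$, then $l_n$ has a root in $B_{\rho_0}$.*

The first theorem concerns the last time

$$N_\rho=\sup\{n\ge n_0: l_n\text{ has no root in }B_\rho\},$$

where an empty supremum equals $n_0$.

**Theorem 1.** *Assume (A1)–(A4) and let $0<\rho\le\rho_0$. Then $N_\rho$ is a.s. finite, and $E[N_\rho^\eta]<\infty$ whenever $0<\eta<r\alpha-1$.*

The second theorem contains the main result (3).

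**Theorem 2.** *Assume (A1)–(A4) and let $0<\rho\le\rho_0$. For $n>N_\rho$, the function $l_n$ has a root in $B_\rho$. Every measurable choice $\hat\beta_n$ of such roots converges a.s. to $\beta^{(0)}$, and there is a constant $K'$ such that, for all $n\ge n_0$,*

$$E\Big[\|\hat\beta_n-\beta^{(0)}\|^2\mathbf 1_{n>N_\rho}\Big]\le\frac{K'}{L_1(n)}\log\Big(1+\frac{nD^2}{L_1(n)}\Big)=O\Big(\frac{\log n}{L_1(n)}\Big). \tag{5}$$

**Remark 1.** Both the original proof and ours reach an inequality of the form $u^TP_nu\le u^Tb$. Den Boer and Zwart (2014, Lemma 7) deduce a bound on $\|u\|^2$ in terms of $\|P_n^{-1}b\|^2$ and $\|b\|^2$. The latter can have mean of order $n$, which produces the second term of (3). We use $\|P_n^{-1/2}b\|^2$ instead, whose mean is $O(\log n)$.

**Remark 2.** Like the original results, ours are local. They say nothing about roots outside $B_{\rho_0}$.

## 3. Results for canonical link functions

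Theorem 2 already contains the bound of den Boer and Zwart (2014) for canonical links, as stated in their display (10). The global version in their Remark 5 also follows from Lemma 1, without (A4).

**Corollary 1.** *Assume (A1)–(A3). Suppose that the link is canonical and that $\dot h\ge\kappa>0$ on $\mathbb R$. Then for every $n\ge n_0$, $l_n$ a.s. has a unique root $\hat\beta_n\in\mathbb R^d$, and*

$$E\|\hat\beta_n-\beta^{(0)}\|^2\le\frac{8d\sigma^2}{\kappa^2L_1(n)}\log\Big(1+\frac{nD^2}{L_1(n)}\Big).$$

## 4. Proofs

**Proof of Lemma 1.** (i) Put $u=\beta-\beta^{(0)}$ and $t_i=x_i^Tu$. By (1) and (2),

$$u^Tl_n(\beta)=\sum_{i=1}^nt_i\,g(z_i+t_i)\,e_i-\sum_{i=1}^nt_i\,g(z_i+t_i)\big(h(z_i+t_i)-h(z_i)\big).$$

By the mean value theorem, the $i$-th term of the second sum is at least $c_2t_i^2$. For the first sum, Taylor's theorem and $|t_i|\le\rho_0\|x_i\|$ give

$$|g(z_i+t_i)-g(z_i)-\dot g(z_i)t_i|\le c_1\rho_0|t_i|.$$

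Using $c_1c_3\rho_0\le c_2/2$, we obtain

$$t_i\,g(z_i+t_i)\,e_i\le t_i\,g(z_i)e_i+t_i^2\big(\dot g(z_i)e_i+c_1\rho_0|e_i|\big)\le t_i\big(g(z_i)e_i+\zeta_it_i\big)+\frac{c_2}2t_i^2.$$

Now $g(z_i)e_i+\zeta_it_i=\xi_i^T\binom1u$ and $\sum_it_i^2=\|P_n^{1/2}u\|^2$. So $u^Tl_n(\beta)\ge0$ implies

$$\frac{c_2}2\|P_n^{1/2}u\|^2\le u^TM_n\binom1u\le\|P_n^{1/2}u\|\;\|P_n^{-1/2}M_n\|\,\sqrt{1+\rho_0^2}, \tag{6}$$

where the last step is the Cauchy–Schwarz inequality. Hence

$$\sqrt{L_1(n)}\,\|u\|\le\|P_n^{1/2}u\|\le K\|P_n^{-1/2}M_n\|,$$

that is, $\|u\|\le R_n$.

(ii) The function $l_n$ is the gradient of the quasi-likelihood

$$Q_n(\beta)=\sum_{i=1}^n\int_0^{x_i^T\beta}g(z)\big(y_i-h(z)\big)\,dz.$$

Let $\beta$ maximize $Q_n$ over the compact ball $B_{\rho_0}$. Moving from $\beta$ towards $\beta^{(0)}$ cannot increase $Q_n$, so $(\beta-\beta^{(0)})^Tl_n(\beta)\ge0$. By (i), $\|\beta-\beta^{(0)}\|\le R_n<\rho_0$. The maximum is therefore interior, and $l_n(\beta)=0$. ∎

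**Proof of Theorem 1.** Let $\tau_\rho=\sup\{n\ge n_0:R_n\ge\rho\}$, again with $\sup\emptyset=n_0$. By Lemma 1, $l_n$ has a root in $B_\rho$ whenever $R_n<\rho$. Thus $N_\rho\le\tau_\rho$.

By (A3) and (A4), $R_n\le K\|M_n\|/(cn^\alpha)$. So if $R_n\ge\rho$, some entry of $M_n$ or of $-M_n$ is at least $\epsilon n^\alpha$, where $\epsilon=c\rho/(K(d+1))$. By (4) and (A4), each of these finitely many real martingales satisfies the hypotheses of Proposition 1 in the Appendix. Since $\tau_\rho$ is at most the maximum of $n_0$ and their last times, $E[\tau_\rho^\eta]<\infty$ for $0<\eta<r\alpha-1$. This range of $\eta$ is nonempty, so $\tau_\rho<\infty$ a.s. ∎

**Proof of Theorem 2.** For $n>N_\rho$, a root in $B_\rho$ exists by the definition of $N_\rho$, and Lemma 1(i) gives $\|\hat\beta_n-\beta^{(0)}\|\le R_n$. The preceding proof shows that $\tau_{\rho_0/k}<\infty$ a.s. for every $k\in\mathbb N$. Hence $R_n\to0$ a.s., which proves strong consistency. Finally, (4) and Proposition 2 in the Appendix, with $\lambda=L_1(n)$, give

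$$E[R_n^2]\le\frac{8dK^2C^2\sigma^2}{L_1(n)}\log\Big(1+\frac{nD^2}{L_1(n)}\Big).$$

The logarithm is $O(\log n)$ because $L_1(n)\ge c$. This proves (5). ∎

**Proof of Corollary 1.** The Hessian $-\sum_i\dot h(x_i^T\beta)x_ix_i^T$ of $Q_n$ is negative definite, so there is at most one root. Since $g\equiv1$, we have $c_1=0$, $c_2\ge\kappa$ and $\xi_i=(e_i,0,\dots,0)^T$. In particular every $\rho_0$ is admissible. Only the first column of $M_n$ can be nonzero, so the factor $\sqrt{1+\rho_0^2}$ can be omitted from (6). Lemma 1 therefore holds with $K=2/\kappa$, and then $R_n$ does not depend on $\rho_0$. Letting $\rho_0\to\infty$ gives a root within distance $R_n$ of $\beta^{(0)}$. Apply Proposition 2 with $s=\sigma$ and $\lambda=L_1(n)$. ∎

## Appendix: Auxiliary results

The two propositions below play the roles of Propositions 1 and 2 of den Boer and Zwart (2014). The first is proved by the truncation method of Fuk and Nagaev (1971), with an exponential supermartingale as in Freedman (1975); see Fan et al. (2015) for sharper inequalities of this kind. It uses Ville's maximal inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $P(\sup_kZ_k\ge a)\le1/a$ for all $a>0$. The second is the recursion of Lai and Wei (1982), taken in expectation and with a ridge term.

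**Proposition 1.** *Let $(w_i)$ be real martingale differences with $E[w_i^2\mid\mathcal F_{i-1}]\le s^2$ a.s. and $E|w_i|^r\le m$ for all $i$, and put $S_k=w_1+\dots+w_k$. For $\epsilon>0$ and $\alpha>\frac12$, let $\tau=\sup\{k\ge1:S_k\ge\epsilon k^\alpha\}$, with $\sup\emptyset=0$. Then $E[\tau^\eta]<\infty$ whenever $0<\eta<r\alpha-1$.*

*Proof.* Choose $\gamma\in(\frac12,\alpha)$ with $\eta<r\gamma-1$. Fix $n$ and put $U_i=\min(w_i/n^\gamma,1)$. Then $E[U_i\mid\mathcal F_{i-1}]\le0$ and $U_i^2\le w_i^2/n$. Since $\exp(a)\le1+a+a^2$ for $a\le1$,

$$E[\exp(U_i)\mid\mathcal F_{i-1}]\le1+s^2/n\le\exp(s^2/n).$$

So $Z_k=\exp(U_1+\dots+U_k-ks^2/n)$ is a supermartingale with $Z_0=1$. Unless $w_i>n^\gamma$ for some $i\le n$, we have $Z_k\ge\exp(S_k/n^\gamma-s^2)$ for all $k\le n$.

Let $A_n$ be the event that $S_k\ge\epsilon k^\alpha$ for some $k\in(n/2,n]$. The inequalities of Markov and Ville give

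$$P(A_n)\le mn^{1-r\gamma}+\exp\big(s^2-2^{-\alpha}\epsilon n^{\alpha-\gamma}\big)=O(n^{1-r\gamma}).$$

We have $\tau^\eta\le\sum_{j\ge0}2^{j\eta}\mathbf 1_{A_{2^j}}$, also when $\tau=\infty$. This sum has finite mean because $\eta+1-r\gamma<0$. ∎

**Proposition 2.** *Let $x_i\in\mathbb R^d$ be $\mathcal F_{i-1}$-measurable with $\|x_i\|\le D$, and let $(\xi_i)$ be vector martingale differences with $E[\|\xi_i\|^2\mid\mathcal F_{i-1}]\le s^2$ a.s. Put $P_k=\sum_{i\le k}x_ix_i^T$ and $M_k=\sum_{i\le k}x_i\xi_i^T$. If $\lambda_{\min}(P_n)\ge\lambda$ a.s., for a given $n$ and a constant $\lambda>0$, then*

$$E\|P_n^{-1/2}M_n\|^2\le2ds^2\log(1+nD^2/\lambda).$$

*Proof.* Put $V_k=\lambda I+P_k$, and expand the square of $V_k^{-1/2}(M_{k-1}+x_k\xi_k^T)$. The cross term has mean zero, because $V_k$, $x_k$ and $M_{k-1}$ are $\mathcal F_{k-1}$-measurable. Since $V_k^{-1}\preceq V_{k-1}^{-1}$,

$$\begin{aligned}E\|V_k^{-1/2}M_k\|^2&=E\|V_k^{-1/2}M_{k-1}\|^2+E\big[x_k^TV_k^{-1}x_k\,\|\xi_k\|^2\big]\\&\le E\|V_{k-1}^{-1/2}M_{k-1}\|^2+s^2E\big[x_k^TV_k^{-1}x_k\big].\end{aligned}$$

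The rank-one determinant formula, applied to $V_{k-1}=V_k-x_kx_k^T$, gives

$$x_k^TV_k^{-1}x_k=1-\frac{\det V_{k-1}}{\det V_k}\le\log\frac{\det V_k}{\det V_{k-1}}.$$

Summing over $k\le n$, and using $M_0=0$, $V_0=\lambda I$ and $V_n\preceq(\lambda+nD^2)I$, we get

$$E\|V_n^{-1/2}M_n\|^2\le ds^2\log(1+nD^2/\lambda).$$

Finally $V_n\preceq2P_n$, so $P_n^{-1}\preceq2V_n^{-1}$, and the claim follows. ∎
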